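\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short proof of boundary observability for the\\
1D Schr\"odinger equation with a $C^2$ moving wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hoang's two-sided estimate for the Neumann traces of
the free Schr\"odinger equation on $(0,\ell(t))$ with Dirichlet conditions. It
rests on one weighted multiplier identity and the Cauchy--Schwarz inequality.
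It applies to every positive $C^2$ function $\ell$ and every time $\tau>0$,
needs only one endpoint, and gives explicit constants. A separate argument
treats observation at a point $a\in(0,1)$ when $\ell(t)=1+\varepsilon t$,
$\varepsilon>0$: exact observability holds if and only if
$a\varepsilon\notin\pi\ZZ$.
\end{abstract}

\section{Introduction}

Fix a time $\tau>0$ and a positive function $\ell\in C^2([0,\tau])$, normalised
by $\ell(0)=1$. A free particle confined between the walls $0$ and $\ell(t)$
obeys
\begin{equation}\label{S}\tag{$S_{\rm moving}$}
\left\{\begin{array}{ll}
iu_t+u_{xx}=0, & 0<x<\ell(t),\\
u(0,t)=u(\ell(t),t)=0,\quad & 0\le t\le\tau,\\
u(x,0)=u_0(x), & 0<x<1.
\end{array}\right.
\end{equation}
The main result of Hoang \cite[Theorems 2.1--2.3]{Hoang} is the estimate
\begin{equation}\label{main}
c(\tau)\norm{u_0}_{H_0^1}^2\;\le\;
\cN:=\int_0^\tau|u_x(0,t)|^2+|u_x(\ell(t),t)|^2\,dt
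\;\le\;C(\tau)\norm{u_0}_{H_0^1}^2 .
\end{equation}
The upper bound (admissibility) is proved there for all $\ell$, and the lower
bound (observability) in two cases. If $\ell'>0$ and $\ell\ell'<1/\pi$,
Machtyngier's multiplier method \cite{Mach} gives it up to an error
$\norm{u_0}_{L_2}^2$. Removing the error takes a compactness argument and a
unique continuation theorem, and leaves $c(\tau)$ unknown. If
$\ell(t)=1+\varepsilon t$, the lower bound comes from the series solution of
Doescher and Rice \cite{DR} and a theorem of Tenenbaum and Tucsnak \cite{TT} on
nonharmonic Fourier series.

We prove \eqref{main} for all $\ell$ at once and without these tools, see
Theorem~\ref{thm:main}. Let $L=\max\ell$ and $\norm{u_0}_{L_2}=1$, and consider
\[
X(t)=\frac1{4\lambda}\log\int_0^{\ell(t)}e^{\lambda(x+L)^2}|u(x,t)|^2\,dx,
\qquad\lambda>0 .
\]
Conservation of mass keeps $X$ in the interval $[L^2/4,L^2]$. On the other
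hand, $X''$ is at least $\frac32\lambda^2L^2$, plus a multiple of
$\norm{u_x}^2$, minus a multiple of $|u_x(\ell(t),t)|^2$. For $\lambda=2/\tau$
the first term is already as much acceleration as the interval allows. The
Neumann trace must therefore compensate for the second term, and this is the
observability estimate. No lower order error appears.

The convexity behind this argument is due to Escauriaza, Kenig, Ponce and Vega
\cite{EKPV1,EKPV2}, who used it on $\RR^n$ in their work on Hardy's uncertainty
principle. Lemma~\ref{lem:mult} is their commutator identity with the boundary
term kept. Logarithmic convexity has been used to observe parabolic equations,
see Phung \cite{Phung}. Centring the weight outside the domain is customary in
Carleman estimates, such as that of Baudouin and Puel \cite{BP}. Applied to
\eqref{Sfixed} below, those estimates offer another route to observability for
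general $\ell$. Compared with that route, ours has a time-independent weight,
one explicit parameter and no remainder terms to absorb. For boundary control
in moving domains of $\RR^n$, see also \cite{ASA}.

The proof of \eqref{main} is complete at the end of Section~\ref{sec:obs}.
Section~\ref{sec:linear} adds two complements, again without using \cite{TT}: a
better small-time constant, and the point observation theorem of \cite{Hoang}
with the hypothesis it needs for fast walls. We do not discuss the $L_p$
variants in \cite{Hoang}.

\section{Main Results}\label{sec:results}

We first recall how solutions are constructed. The classical substitution (see
\cite{Beauchard,DJ})
\begin{equation}\label{gauge}
u(\ell y,t)=\ell^{-1/2}e^{i\ell\ell'y^2/4}\,v(y,s),\qquad
s=\int_0^t\ell^{-2},
\end{equation}
turns \eqref{S}, by the chain rule, into
\begin{equation}\label{Sfixed}\tag{$S_{\rm fixed}$}
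iv_s+v_{yy}=\tfrac14\ell^3\ell''\,y^2v,\qquad v(0,s)=v(1,s)=0 .
\end{equation}
On each of $L_2$, $H_0^1$ and $H^2\cap H_0^1$ over $(0,1)$, the Dirichlet group
$e^{is\partial_y^2}$ is unitary and multiplication by $y^2$ is bounded.
Iterating Duhamel's formula thus gives a unique continuous solution in each
space, in both directions of time.

We compute with $u_0\in H^2\cap H_0^1$. Then $v$ is continuous in $H^2$ and
$C^1$ in $L_2$. Since $v$ vanishes at the endpoints, \eqref{gauge} shows that
$u$, extended by zero, satisfies
\begin{equation}\label{reg}
u\in C([0,\tau];H^1(\RR))\cap C^1([0,\tau];L_2(\RR)).
\end{equation}
Traces and estimates extend to general data by density, thanks to the upper
bounds below.

We write $\norm{\cdot}$ for the spatial $L_2$ norm and put
$\norm{u_0}_{H_0^1}=\norm{u_0'}$. The curve enters our constants through
\[
m=\min\ell,\qquad L=\max\ell,\qquad
K=\frac Lm\bigl(1+\max|\ell\ell'|\bigr)^2
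\exp\Bigl(\frac12\int_0^\tau\ell|\ell''|\,dt\Bigr).
\]

\subsubsection*{Results on Neumann observations}

\begin{theorem}\label{thm:main}
Let $\tau>0$, let $\ell\in C^2([0,\tau])$ be positive with $\ell(0)=1$, and let
$u_0\in H_0^1(0,1)$. Then \eqref{main} holds with
\[
c(\tau)=\frac{\tau}{10LK^2}\,e^{-12L^2/\tau},\qquad
C(\tau)=\frac{4K}{m}\,(K\tau+L).
\]
The lower bound remains true if either one of the two traces is omitted
from~$\cN$.
\end{theorem}

When both traces are kept, the exponent can be improved.

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\norm{u_0'}^2\le
\bigl(LK^2\tau^{-1}+4L^2K^6\tau^{-3/2}e^{\ell(\tau)/(4\tau)}\bigr)\,\cN .
\]
\end{proposition}

\begin{remark}\label{rem:compare}
For $\ell(t)=1+\varepsilon t$, $\varepsilon>0$, Theorem 2.3 of \cite{Hoang}
also records the rate $\exp(-2k\pi^2/(\varepsilon\tau))$, $k>\frac32$, for the
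observability constant. For this wall and $\tau\le1$, Theorem~\ref{thm:main}
gives $c(\tau)\ge c_\varepsilon\tau e^{-12/\tau}$, hence that rate for every
$k>6\varepsilon/\pi^2$. This covers all $k>\frac32$ when
$\varepsilon\le\pi^2/4$, which includes the ranges $\varepsilon<2/\pi$ and
$\varepsilon<\pi/2$ that occur in \cite{Hoang}. Proposition~\ref{prop:rate}
lowers the threshold to $k>\varepsilon/(8\pi^2)$. Some threshold proportional
to $\varepsilon$ is necessary, see Remark~\ref{rem:sharp}.
\end{remark}

\subsubsection*{Point observations}

\begin{proposition}\label{prop:point}
Let $\ell(t)=1+\varepsilon t$ with $\varepsilon>0$, and let $a\in(0,1)$. If
$a\varepsilon\notin\pi\ZZ$, there is $M=M(a,\varepsilon)>0$ such that, for all
$\tau>0$ and $u_0\in L_2(0,1)$,
\[
M^{-1}e^{-5\ell(\tau)/\tau}\norm{u_0}^2\le\int_0^\tau|u(a,t)|^2\,dt
\le M\ell(\tau)\norm{u_0}^2 .
\]
If $a\varepsilon\in\pi\ZZ$, the lower bound fails for every $\tau$ and every
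positive constant.
\end{proposition}

The condition on $a\varepsilon$ is automatic for $\varepsilon\le\pi$. For
faster walls it has to be added to \cite[Theorem 2.5]{Hoang}.

\section{Proof of the main results}

\subsection{The multiplier lemma}

\begin{lemma}\label{lem:mult}
For $\lambda\ge0$ and $x_0\in\RR$ set
\[
r=x-x_0,\quad f=e^{\lambda r^2/2}u,\quad g=rf_x+\tfrac12f,\quad
H=\norm f^2,\quad P=\im\int_0^{\ell}g\bar f\,dx .
\]
Then $H'=4\lambda P$ and
\begin{equation}\label{mult}
P'=4\lambda\norm g^2+2\norm{f_x}^2+2\lambda^2\norm{rf}^2
-\Bigl[re^{\lambda r^2}|u_x|^2\Bigr]_{x=0}^{x=\ell(t)} .
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ vanishes at both walls, and between them
\[
f_t=i(\partial_x-\lambda r)^2f=if_{xx}+i\lambda^2r^2f-2i\lambda g .
\]
Only the last term contributes to $H'=2\re\int f_t\bar f$, so $H'=4\lambda P$.

The operator $r\partial_x+\frac12$ is skew-symmetric on compactly supported
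functions in $H^1(\RR)$. Hence
$P(t')-P(t)=\im\int_\RR(g(t')+g(t))\overline{(f(t')-f(t))}$. Dividing by $t'-t$
and using \eqref{reg}, we get
\[
P'=2\im\int_0^\ell g\bar f_t
=4\lambda\norm g^2-2\re\int_0^\ell g\bar f_{xx}
-2\lambda^2\re\int_0^\ell r^2g\bar f .
\]
Integration by parts gives
\begin{align*}
-2\re\int_0^\ell g\bar f_{xx}
&=-\int_0^\ell r\,(|f_x|^2)_x+\norm{f_x}^2
=2\norm{f_x}^2-\bigl[r|f_x|^2\bigr]_0^\ell,\\
-2\re\int_0^\ell r^2g\bar f
&=-\int_0^\ell r^3(|f|^2)_x-\norm{rf}^2=2\norm{rf}^2 .
\end{align*}
Finally, $f_x=e^{\lambda r^2/2}u_x$ at the walls.
\end{proof}

\subsection{Energy estimates}

\begin{lemma}\label{lem:energy}
For $0\le t\le\tau$ we have $\norm{u(t)}=\norm{u_0}$ and
$K^{-1}\norm{u_0'}\le\norm{u_x(t)}\le K\norm{u_0'}$.
\end{lemma}

\begin{proof}
The first claim is $H'=4\lambda P$ with $\lambda=0$. By Poincar\'e's
inequality, multiplication by $y^2$ has norm at most $2$ on $H_0^1(0,1)$, and
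multiplication by $e^{\pm i\ell\ell'y^2/4}$ has norm at most $1+|\ell\ell'|$.
By the first bound, Duhamel's formula for \eqref{Sfixed} and Gronwall's lemma,
any two values of $\norm{v_y}$ differ by a factor of at most
$\exp(\frac12\int_0^\tau\ell|\ell''|\,dt)$. By the second bound and
\eqref{gauge}, $\ell\norm{u_x}$ and $\norm{v_y}$ differ by a factor of at most
$1+|\ell\ell'|$.
\end{proof}

\subsection{Neumann admissibility and observability}\label{sec:obs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Admissibility.} Integrate \eqref{mult} with $\lambda=0$ and $x_0=m/2$:
\begin{equation}\label{rellich}
\int_0^\tau\tfrac m2|u_x(0,t)|^2+\bigl(\ell-\tfrac m2\bigr)|u_x(\ell,t)|^2\,dt
=2\int_0^\tau\norm{u_x}^2\,dt+P(0)-P(\tau).
\end{equation}
The left side is at least $\frac m2\cN$. By Lemma~\ref{lem:energy},
$|P|\le LK\norm{u_0}\norm{u_0'}$, and the right side is at most
$2K(K\tau+L)\norm{u_0'}^2$.

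\smallskip
\emph{Observability.} Normalise $\norm{u_0}=1$, and put $\lambda=2/\tau$ and
$q=e^{3\lambda L^2}$. To observe at $b(t)=\ell(t)$ take $x_0=-L$; to observe at
$b(t)=0$ take $x_0=2L$. In both cases $L\le|r|\le2L$, and the other wall
contributes a nonnegative term to the right side of \eqref{mult}. Conservation
of mass gives $e^{\lambda L^2}\le H\le e^{4\lambda L^2}$. Therefore
\begin{equation}\label{box}
X:=\frac{\log H}{4\lambda}\in\Bigl[\frac{L^2}4,L^2\Bigr],\qquad
\frac1q\le\frac{e^{\lambda r^2}}H\le q .
\end{equation}
By Lemma~\ref{lem:mult}, $X'=P/H$ and $HX''=P'-4\lambda P^2/H$. The
Cauchy--Schwarz inequality gives $P^2\le\norm g^2H$, so \eqref{mult} yields
\[
HX''\ge2\norm{f_x}^2+2\lambda^2\norm{rf}^2
-\bigl[re^{\lambda r^2}|u_x|^2\bigr]_0^\ell .
\]
Since $e^{\lambda r^2}|u_x|^2=|f_x-\lambda rf|^2
\le5\bigl(|f_x|^2+\frac14\lambda^2|rf|^2\bigr)$, the first two terms add up to
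at least $\frac32\lambda^2L^2H+\frac25\int e^{\lambda r^2}|u_x|^2$. Divide by
$H$ and use \eqref{box} and Lemma~\ref{lem:energy}:
\[
X''\ge\frac32\lambda^2L^2+\frac{2}{5qK^2}\norm{u_0'}^2-2Lq\,|u_x(b(t),t)|^2 .
\]
Now integrate against $\theta(t)=\min(t,\tau-t)$. We have
$0\le\theta\le\tau/2$ and $\int_0^\tau\theta=\tau^2/4=\lambda^{-2}$, while
\eqref{box} gives
$\int_0^\tau\theta X''=X(0)-2X(\tau/2)+X(\tau)\le\frac32L^2$. Thus
\[
\frac32L^2\ge\frac32L^2+\frac{\tau^2}{10qK^2}\norm{u_0'}^2
-Lq\tau\int_0^\tau|u_x(b(t),t)|^2\,dt .
\]
As $q^2=e^{12L^2/\tau}$, this is the lower bound.
\end{proof}

\subsection{Complements: the small-time constant and linear moving walls}
\label{sec:linear}

Both propositions follow from a lemma on the whole line. Its first step is a
form of Fokas's global relation, see \cite{FPX}. Its second step is the
one-dimensional case of \cite[Theorem 1.4]{WWZ} with an explicit exponent,
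which is the one in Fuchs's asymptotics for prolate eigenvalues \cite{Fuchs}.
The auxiliary function $e^{i\sqrt{z^2-B^2}}$ is classical in the theory of
functions of exponential type.

\begin{lemma}\label{lem:line}
Let $U\in C([0,S];H^1(\RR))\cap C^1([0,S];L_2(\RR))$ solve
$iU_t+U_{xx}=\sum_jh_j(t)\delta_{x_j(t)}$, where the sum is finite and
$h_j,x_j$ are continuous. Put $\nu=\sum_j|h_j|$. If $U(0)$ and $U(S)$ vanish
outside bounded intervals $I$ and $J$ respectively, then
\[
\norm{U(0)}^2\le2\sqrt S\,e^{|I||J|/(4S)}\int_0^S\nu^2\,dt .
\]
\end{lemma}

\begin{proof}
Let $V=e^{iS\partial_x^2}U(0)$ be the free evolution on $\RR$. Its kernel at
time $t$ is $(4\pi it)^{-1/2}e^{i(x-y)^2/(4t)}$. Expanding the square of the
norm in Duhamel's formula gives
\[
\int_{\RR\setminus J}|V|^2\le\norm{U(S)-V}^2
\le\int_0^S\!\!\int_0^S\frac{\nu(t)\nu(t')}{\sqrt{4\pi|t-t'|}}\,dt\,dt'
\le\sqrt S\int_0^S\nu^2 .
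\]
To justify the middle inequality, mollify $U$ in $x$, so that the source has
$L_1$ norm at most $\nu(t)$, and pass to the limit. The last one uses
$2\nu(t)\nu(t')\le\nu(t)^2+\nu(t')^2$.

It remains to show $\int_J|V|^2\le e^{2AB}\int_{\RR\setminus J}|V|^2$, where
$A=|I|/2$ and $B=|J|/(4S)$. Let $x_J$ be the centre of $J$. By the formula for
the kernel, $|V(x_J+2S\xi)|=|F(\xi)|$, where $F$ is the Fourier transform of a
function in $L_2(-A,A)$. So we need
\begin{equation}\label{up}
e^{-2AB}\int_{|\xi|<B}|F|^2\le\int_{|\xi|>B}|F|^2 .
\end{equation}
By density we may take that function in $C_c^\infty(-A,A)$, so that
$|F(z)|\le Ce^{A|\im z|}/|z|$. In the upper half-plane choose the root
$\sqrt{z^2-B^2}=z+O(1)$ and put
\[
G(z)=F(z)\,\overline{F(\bar z)}\,e^{2iA\sqrt{z^2-B^2}} .
\]
Then $G$ is holomorphic, continuous up to $\RR$ and $O(|z|^{-2})$, so
$\int_\RR G=0$. On $(-B,B)$ we have
$G=|F|^2e^{-2A\sqrt{B^2-\xi^2}}\ge e^{-2AB}|F|^2$, and elsewhere on $\RR$ we
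have $|G|=|F|^2$. This proves \eqref{up}.
\end{proof}

\subsubsection{Neumann observation at the boundary}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The zero extension of $u$ solves
$iu_t+u_{xx}=u_x(0,t)\delta_0-u_x(\ell,t)\delta_{\ell}$, so
Lemma~\ref{lem:line} gives
$\norm{u_0}^2\le4\sqrt\tau\,e^{\ell(\tau)/(4\tau)}\cN$. Insert this in the
following consequence of \eqref{rellich}:
\[
\frac{2\tau}{K^2}\norm{u_0'}^2\le L\cN+2LK\norm{u_0}\norm{u_0'}
\le L\cN+\frac{\tau}{K^2}\norm{u_0'}^2+\frac{L^2K^4}{\tau}\norm{u_0}^2 .
\qedhere
\]
\end{proof}

From here to the end of the section, $\ell(t)=1+\varepsilon t$ with
$\varepsilon>0$. Then \eqref{Sfixed} is the free equation, $s=t/\ell$ and
$1/\ell=1-\varepsilon s$. We put $S=\tau/\ell(\tau)<1/\varepsilon$.

\begin{remark}\label{rem:sharp}
Take $v(y,0)=\sin^{2N+1}(\pi y)$, a sine polynomial whose coefficients have
absolute sum $1$. At $y=0,1$ and $s=0$ we have $\partial_s^jv_y=0$ for $j<N$.
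By Taylor's formula both Neumann traces are at most
$((2N+1)\pi)^{2N+1}\tau^N/N!$. For $N=\lfloor1/(700\tau)\rfloor\ge1$ this is at
most $3\pi Ne^{-N}$, while $\norm{u_0'}\ge|u_0(\frac12)|=1$. So for every
$\varepsilon$ the best lower constant in \eqref{main} is
$O(\tau^{-1}e^{-1/(350\tau)})$ as $\tau\to0$. The rate in
Remark~\ref{rem:compare} therefore requires $k\ge\varepsilon/(700\pi^2)$.
\end{remark}

\subsubsection{Internal point observability}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
By density we consider finite sums
$v=\sum_{n\in\ZZ}d_ne^{in\pi y-in^2\pi^2s}$ with $d_{-n}=-d_n$. Put
$c_n=e^{in\pi a}d_n$ and $\mu_n=n\pi+a\varepsilon/2$. The point $x=a$
corresponds to $y=a-a\varepsilon s$, so
\[
\norm{u_0}^2=\sum|c_n|^2,\qquad
\int_0^\tau|u(a,t)|^2dt=\int_0^S\ell\,|p|^2ds,\qquad
p(s):=\sum c_ne^{-i\mu_n^2s}.
\]

Suppose first that $a\varepsilon=j\pi$ with an integer $j\ge1$. Then
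$\mu_{-n-j}=-\mu_n$. Set $d_1=1$ and $d_{n+j}=e^{i(2n+j)\pi a}d_n$ for
$n=1,1+j,\dots,1+(N-1)j$, and let the other $d_n$ with $n\ge1$ vanish. For the
listed $n$ we have $c_{-n-j}=-c_n$, so all but two terms of $p$ cancel. Thus
$|p|\le2$, whereas $\norm{u_0}^2=2N+2$ is arbitrarily large.

Now let $\rho=\operatorname{dist}(a\varepsilon,\pi\ZZ)>0$. The numbers
$|\mu_n|$ are $\rho$-separated and at least $\rho/2$, so
$\sum_{n'\ne n}(\mu_n^2-\mu_{n'}^2)^{-2}\le4\rho^{-2}\mu_n^{-2}$. The function
$\theta(s)=\min(s,S-s)$ satisfies
$|\int_0^S\theta e^{i\xi s}ds|\le4/\xi^2$. Expanding $|p|^2$, we obtain
\begin{equation}\label{tent}
\Bigl|\int_0^S\theta|p|^2-\frac{S^2}4\sum|c_n|^2\Bigr|
\le\frac{16}{\rho^2}\sum\frac{|c_n|^2}{\mu_n^2}.
\end{equation}
The same estimate on $[-1,S+1]$ gives the upper bound.

For the lower bound we estimate the right side of \eqref{tent}. Put
\[
W(y,s)=\sum\frac{c_n}{\mu_n}e^{i\mu_ny-i\mu_n^2s},\qquad
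Z(y,s)=W(y,s)-W(-y,s).
\]
Then $Z$ solves the free equation, with $Z(0,s)=0$, $Z_y(0,s)=2ip$ and
$Z_y(2,s)=2i\cos(a\varepsilon)p$. Lemma~\ref{lem:line} applies to
$U=\mathbf 1_{|y|\le2}\,Z(2-|y|,s)$. The sources are the jumps of $U_y$ at
$0,\pm2$, so $\nu\le8|p|$ and
\[
\int_0^2|Z(y,0)|^2dy\le64\sqrt S\,e^{4/S}\int_0^S|p|^2 .
\]
From $W(y+2,s)=e^{ia\varepsilon}W(y,s)$ we get
$e^{ia\varepsilon}Z(y,s)+Z(2-y,s)=2i\sin(a\varepsilon)W(y,s)$. Since the
$e^{i\mu_ny}$ are orthogonal on $(0,2)$, it follows that
\[
2\sin^2(a\varepsilon)\sum\frac{|c_n|^2}{\mu_n^2}\le\int_0^2|Z(y,0)|^2dy .
\]
Inserting the last two displays in \eqref{tent} yields
\[
\frac{S^2}4\norm{u_0}^2\le
\Bigl(\frac S2+\frac{512\sqrt S\,e^{4/S}}{\rho^2\sin^2(a\varepsilon)}\Bigr)
\int_0^S|p|^2 .
\]
The lower bound follows, because $S^{-1}$ and $S^{-3/2}$ are $O(e^{1/S})$.
\end{proof}

\section{Boundary controllability of the dual problem}

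Let $\ell$ be as in Theorem~\ref{thm:main}, and consider $iz_t+z_{xx}=0$ on
$(0,\ell(t))$ with $z(0,t)=h(t)$ and $z(\ell(t),t)=0$. For smooth $z$ and any
solution $u$ of \eqref{S}, integration by parts gives
\[
\langle z(t),u(t)\rangle=\langle z(0),u_0\rangle
+i\int_0^th(t')\,\overline{u_x(0,t')}\,dt' .
\]
The map $u_0\mapsto u(t)$ is an isomorphism between the $H_0^1$ spaces. By
admissibility, the formula therefore defines the solution
$z(t)\in H^{-1}(0,\ell(t))$ by transposition for all $z(0)\in H^{-1}(0,1)$ and
$h\in L_2(0,\tau)$. By observability, $u_0\mapsto u_x(0,\cdot)$ is bounded
below, so its adjoint maps $L_2(0,\tau)$ onto $H^{-1}(0,1)$. This standard
duality shows that a control $h\in L_2(0,\tau)$ at the fixed wall steers any
state in $H^{-1}(0,1)$ to any state in $H^{-1}(0,\ell(\tau))$.

\end{document}
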